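# Robust Class-Weighted Classification: Minimax Rates and Unseen Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much data is needed to minimize label heterogeneous conditional value at risk (LHCVaR), a robust class-weighted risk that includes label conditional value at risk (LCVaR) and the worst-class risk. Under one nondegeneracy condition, we determine the minimax excess risk up to universal constants. The answer depends on the sample size, the size of the function class, and the full vectors of class probabilities and robustness levels. The lower bound holds for the zero-one loss and for improper learners.

We then derive explicit rates for imbalanced and balanced problems. With $k$ equally likely classes, a fixed robustness level and a small function class, the sample complexity of a small fixed excess risk $\epsilon$ is $k^{1-\Theta(\epsilon)}$. Robust classification is therefore possible when almost no class has been observed, whereas empirical risk minimization needs order $k$ examples. For convex losses, a stochastic gradient method also achieves a polynomial saving.

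## 1 Introduction

Many classification problems have very large label sets. Product catalogs, vocabularies and species inventories contain a few common classes and a long tail of rare ones. A classifier with small average error may fail on much of this tail. Weighting the classes is the usual remedy, but the correct weights are seldom known.

Xu, Dan, Khim and Ravikumar (2020) proposed minimizing the largest weighted risk over a set of weights. Their main instances are LCVaR, which caps every weight at $1/\alpha$, and LHCVaR, which caps the weight of class $i$ at $1/\alpha_i$. They bounded the excess risk of the empirical minimizer. With $k$ equally likely classes, their bound is informative only when the sample size $n$ exceeds $k^2$. This leaves a basic question open: how much data does robustness to class weights cost when the classes are many and imbalanced?

The robust risk is governed by the classes on which a classifier performs worst. One might therefore expect that a learner must observe most classes often enough to tell which ones these are. We show that it need not, and we determine the true cost.

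First, we characterize the minimax excess LHCVaR by one scalar inequality. The upper and lower bounds match up to universal constants, with no assumed relation between $n$, $k$ and the size of the function class.

Second, we solve this inequality. For a fixed robustness level, class probabilities $p_1\ge\dots\ge p_k$, and $2^d$ candidate classifiers, the rate is the smaller of one and

$$
\sqrt{\frac dn}+\sum_{i=1}^k p_i\min\left\{1,\ \frac1{\Lambda_i}\log\left(1+\sqrt{\frac{\Lambda_i}{np_i}}\right)\right\},
\qquad \Lambda_i=\log\left(e+\frac id\right).
\tag{1}
$$

The first term is the cost of ordinary classification, and the second is the cost of robustness. The second term can vanish even when every $np_i$ tends to zero.

Third, we examine algorithms. Empirical risk minimization can need polynomially more examples than the optimal learner, which replaces the hinge in the dual form of LHCVaR by a polynomial whose degree depends on the class.

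Section 2 gives the setup, Section 3 the minimax rates, and Section 4 the algorithmic results. Section 5 discusses limitations. All proofs are in the appendices.

### 1.1 Further Related Work

Conditional value at risk (Rockafellar and Uryasev, 2000) was applied to group risks by Williamson and Menon (2019). Mohri et al. (2019) give uniform convergence bounds for general sets of weights. These involve the metric entropy of the set, which is of order $k$ for balanced LCVaR at a fixed level.

Paes et al. (2024) test whether the CVaR of group disparities is zero or large, using order $\sqrt k$ samples. Learning requires comparing nonzero values, which is a different problem. In multi-distribution learning, the learner chooses which group to sample and minimizes the worst group risk (Haghtalab et al., 2022; Peng, 2024; Zhang et al., 2024). Our samples are i.i.d.

Our main tools, polynomial approximation and moment-matching priors, come from the estimation of nonsmooth functionals (Lepski et al., 1999; Cai and Low, 2011; Valiant and Valiant, 2011; Wu and Yang, 2016). The closest results are the following.

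- Jiao et al. (2018) estimate the $L_1$ distance to a known distribution $q$ at rate $\sum_i\min\{q_i,\sqrt{q_i/(n\log n)}\}$, under conditions relating $n$ to $q$.
- Tian et al. (2017) and Vinayak et al. (2019) estimate the distribution of many binomial parameters more accurately than the individual parameters.
- Acharya et al. (2017) obtain exponents of the form $1-1/D$ from $D$-fold collisions when estimating Rényi entropy.

These works estimate a single quantity or distribution. Here we must also select among classifiers, locate an unknown CVaR threshold, allow arbitrary heterogeneity, and rule out improper learners that adjust each class separately.

## 2 Preliminaries

### 2.1 Classes and Risks

We observe $n$ i.i.d. copies of $Z=(X,Y)$, where $Y\in\{1,\dots,k\}$ and $p_i=\mathbb P(Y=i)>0$. Write $m_i=np_i$. For a loss $\ell$ with values in $[0,1]$, the risk of $f$ on class $i$ is $R_i(f)=\mathbb E[\ell(f,Z)\mid Y=i]$. For a randomized classifier, this also averages over its prediction.

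The letters $c$ and $C$ denote positive universal constants that may change between occurrences. The symbol $\asymp$ denotes equality up to such constants.

### 2.2 Robust Risk

Fix levels $\alpha_i\in(0,1]$ and put $u_i=\min\{1,p_i/\alpha_i\}$, so that $u_i\ge p_i$. LHCVaR is the largest value of $\sum_iq_ip_iR_i(f)$ subject to $\sum_iq_ip_i=1$ and $0\le q_i\le1/\alpha_i$. We denote it by $\rho(f)$. Substituting $w_i=q_ip_i$ and using linear programming duality gives

$$
\rho(f)=\max_{\substack{0\le w_i\le u_i\\ \sum_iw_i=1}}\sum_iw_iR_i(f)
=\min_{\lambda\in\mathbb R}\Big\{\lambda+\sum_iu_i(R_i(f)-\lambda)_+\Big\}.
\tag{2}
$$

The minimum is attained in $[0,1]$. Equal levels give LCVaR, and $\alpha_i=p_i$ gives the worst-class risk. The excess risk relative to a function class $\mathcal F$ is

$$
\mathcal E(f)=\rho(f)-\inf_{f'\in\mathcal F}\rho(f').
$$

We call $(p,\alpha)$ *nondegenerate* if

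$$
\sum_i\min\{u_i,1/2\}\ge3/2.
$$

This holds if $2p_i\le\alpha_i\le2/3$ for every class, and also if $\alpha_i\le2p_i$ for three classes. Only the lower bound uses it. Some condition is necessary, since $\alpha_i\equiv1$ gives the ordinary risk.

## 3 Minimax Rates for Robust Class Weighted Risk

### 3.1 Excess Risk Bounds

Let $d\ge1$ be an integer. We begin with the quantity that determines the rate.

**Definition 1.** For $\epsilon\in(0,1)$, put

$$
\kappa_i=u_id/\epsilon,\qquad L_i(t)=t\log(1+t/m_i).
$$

Call $t>0$ *affordable* for class $i$ if $\kappa_ie^{L_i(t)}\le t$. Let $T_i$ be the largest among $1$, $\sqrt{m_i}$, $m_i\epsilon$ and the affordable values. Set

$$
a_i=\min\{1,\kappa_i/m_i\},\qquad b_i=e^{-\epsilon T_i}/T_i.
$$

Call $\epsilon$ *feasible* if

$$
\sum_iu_i\big[(a_i-\epsilon)_++b_i\big]\le\epsilon.
\tag{3}
$$

The *critical accuracy* $\epsilon^*=\epsilon^*(n,d,p,\alpha)$ is the infimum of the feasible values, or $1$ if there are none.

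The number $a_i$ measures the error on class $i$ caused by choosing among $2^d$ classifiers. The number $1/T_i$ is the resolution at which the class can be compared with the threshold $\lambda$ in (2). A polynomial of degree about $t$ gives resolution $1/t$ at a variance cost governed by $e^{L_i(t)}$. A class of small weight can bear a large variance, because its error averages out with the errors of other classes.

**Theorem 1.** The following hold for all $n,d,k,p$ and $\alpha$.

1. For every $\mathcal F$ with $|\mathcal F|\le2^d$ and every loss in $[0,1]$, there is a learner with output $\hat f\in\mathcal F$ such that
$$\mathbb E\,\mathcal E(\hat f)\le C\epsilon^*.$$
This holds for every distribution whose class probabilities lie in $[p_i/2,2p_i]$, with $\rho$ defined by the true probabilities.

2. If $(p,\alpha)$ is nondegenerate, there are a feature space and a class $\mathcal F$ with $|\mathcal F|\le2^d$ such that, under the zero-one loss, every learner satisfies
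$$\mathbb E\,\mathcal E(\hat f)\ge c\epsilon^*$$
for some distribution with class probabilities $p$. The learner may know $p$ and may output any randomized classifier.

Thus $\epsilon^*$ is the minimax rate. In the worst case, improper learning gains at most a constant factor. The same is true of knowing $p$ exactly rather than within a factor of two.

### 3.2 Explicit Rates

We first allow arbitrary imbalance.

**Corollary 1.** Suppose that $p_1\ge\dots\ge p_k$ and $\alpha_i\ge\alpha_0$ for all $i$. Let $S$ be the expression in (1). Then

$$
c\min\{1,S\}\le\epsilon^*\le C\min\{1,S/\alpha_0\}.
$$

For example, take a Zipf law $p_i\propto i^{-s}$ with $1<s<2$ and $k\ge n$. Fix $s$, $d$ and a small common level $\alpha$. The sum in (1) is dominated by ranks of order $(n/\log n)^{1/s}$, and the minimax rate is of order

$$
n^{-(s-1)/s}(\log n)^{-1/s}.
$$

Even choosing between two classifiers is then polynomially slower than the usual rate $n^{-1/2}$.

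For balanced classes, we can also display the exact dependence on $\alpha$.

**Corollary 2.** Suppose that $k\ge3$, $p_i=1/k$ and $\alpha_i=\alpha\in[1/k,2/3]$. Put $\Lambda=\log(e/\alpha+k/d)$. The minimax excess LCVaR is of order

$$
\epsilon^*\asymp\min\left\{1,\ \sqrt{\frac d{\alpha n}}+\frac{\log(e/\alpha)}{\Lambda}\log\left(1+\sqrt{\frac{k\Lambda}n}\right)\right\}.
$$

At $\alpha=1/k$, this is the worst-class rate $\min\{1,\sqrt{k(d+\log k)/n}\}$.

For fixed $\alpha$, $d\le k^{1/4}$ and $n=k^{1-\beta}$ with $0\le\beta\le1/2$, the rate is of order

$$
\beta+\frac{\log\log k}{\log k}.
$$

Hence the sample complexity of a small fixed accuracy $\epsilon$ is $k^{1-\Theta(\epsilon)}$ as $k\to\infty$. In particular, the excess risk tends to zero at $n=k/\log k$, when only a vanishing fraction of the classes appears in the sample.

## 4 Minimizing the Robust Risk

### 4.1 Empirical Risk Minimization

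Xu et al. (2020) analyze the minimizer of $\sup_q\sum_iq_i\hat p_i\hat R_i(f)$, where $\hat p_i$ and $\hat R_i$ are the empirical class frequencies and risks. This estimator fails in the regime just described.

**Proposition 1.** Let $p_i=1/k$ and $\alpha_i=1/2$, with $k$ a multiple of five. There are a distribution and two classifiers for which this minimizer has expected excess risk at least $0.3(1-e^{-cn})$ for every $n\le k/2$.

The learner in Theorem 1 instead estimates each hinge in (2) by a truncated, unbiased estimate of a polynomial approximation. One batch of data selects a threshold $\lambda$ for each classifier. A second batch selects the classifier.

### 4.2 Infinite Function Classes

A preliminary cover extends the upper bound to VC classes.

**Corollary 3.** Suppose that $\{\ell(f,\cdot):f\in\mathcal F\}$ is binary-valued with VC dimension $V$, where $1\le V\le n$. With $2n$ examples, some learner has expected excess risk at most $C\epsilon^*(n,d,p,\alpha)$, where $d=\lceil V\log_2(en/V)\rceil$.

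Our approximating polynomial is convex and nondecreasing. This gives an efficient method for convex models of any dimension.

**Proposition 2.** Let $p_i=1/k$, $\alpha_i=\alpha\ge1/k$ and $\epsilon\in(0,1)$. Suppose that $\ell(f_\theta,z)\in[0,1]$ is convex in $\theta$ on a Euclidean unit ball, with subgradients of norm at most one. Put $D=\lceil48\log(e/\alpha)/\epsilon\rceil$ and assume $k\ge2^D$. A stochastic gradient method attains expected excess LCVaR at most $C\epsilon$, using in expectation at most

$$
\frac{CD}{\alpha^2\epsilon^2}\,k^{1-1/D}
$$

examples and subgradient evaluations.

## 5 Discussion

We have determined the statistical cost of minimizing LHCVaR. A learner can account for how many classes a classifier serves badly without identifying those classes, and this is what permits sample sizes polynomially smaller than $k$.

Our constants are very large, so the results describe rates and do not recommend practical tuning parameters. The optimal learner needs the class probabilities within a factor of two, and we do not treat entirely unknown probabilities. For VC classes, a logarithmic gap remains in the argument $d$. Uncertainty sets that are not given by separate caps on the weights are a natural next case.

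## Appendix A: Organization

Appendices B and C prove the two parts of Theorem 1. Appendix D proves the corollaries and propositions. Appendix E contains two polynomial lemmas, and Appendix F collects standard tools.

We use three consequences of Definition 1 throughout. First,

$$
L_i(t)/t\text{ is increasing},\qquad \tfrac12\min\{t,t^2/m_i\}\le L_i(t)\le t^2/m_i.
\tag{4}
$$

Second, no value above $T_i$ is affordable, so continuity gives

$$
e^{-L_i(T_i)}\le\kappa_i/T_i,\quad\text{with equality if $T_i$ is affordable.}
\tag{5}
$$

Third, $u_i\ge p_i$ implies $a_i\ge\min\{1,d/(n\epsilon)\}$. If $\epsilon$ is feasible, this minimum is at most $2\epsilon$. Hence

$$
\epsilon^*\ge\tfrac12\min\{1,\sqrt{d/n}\}.
\tag{6}
$$

## Appendix B: Upper Bound Proofs

A *Poisson sample of rate $\mu$* consists of the points $z_j$ of a Poisson process on $[-1,1]$ with intensity $\mu\nu$, where $\nu$ is an unknown measure of mass at most one. Its *mean* is $x=\int z\,d\nu$.

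We first treat a single class. The truncation in the last case below is in the spirit of Catoni (2012).

**Lemma 1.** Fix $\epsilon\in(0,1)$ and a class, and drop the class index. Put $\bar b=(a-\epsilon)_++b$. There is a statistic $G$ of a Poisson sample of rate $m/4$ such that, for every $\nu$,

$$
\mathbb EG\le(x+C_0\epsilon)_++C_0\bar b,\qquad
\kappa^{-1}\log\mathbb Ee^{-\kappa G}\le-(x-C_0\epsilon)_++C_0\bar b.
$$

Here $C_0\ge1$ is universal.

*Proof.* Let $K=2\cdot10^4$. If $\epsilon\ge1/K$, $T\le K^2$ or $\kappa\ge m$, then either $\epsilon$ or $\bar b$ is bounded below by a universal constant, and $G=0$ works. Assume that none of these holds. In particular, $a=\kappa/m$.

Put $\mu=m/4$ and $\hat x=\sum_jz_j/\mu$. Then $\operatorname{Var}\hat x\le4/m$. For $|t|\le Km$, the Poisson exponential formula gives

$$
\log\mathbb Ee^{t(\hat x-x)}\le\mu\big(e^{|t|/\mu}-1-|t|/\mu\big)\le C_1t^2/m.
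\tag{7}
$$

*Case 1: $T\le K\max\{\sqrt m,m\epsilon\}$.* Here $m>1$, $T\le Km$ and $T^2/m\le K^2+K\epsilon T$. Take $G=\hat x_+$. Since $y_+\le e^{Ty}/T$, equation (7) gives

$$
\mathbb E\big(\hat x-x-(C_1K+1)\epsilon\big)_+\le e^{C_1K^2}b.
$$

This proves the first claim. Next,

$$
\mathbb Ee^{-\kappa G}\le\min\{1,\mathbb Ee^{-\kappa\hat x}\}\le e^{-\kappa(x-C_1a)_+}.
$$

The second claim follows from $(x-C_1a)_+\ge(x-C_1\epsilon)_+-C_1(a-\epsilon)_+$.

*Case 2: $T>K\max\{\sqrt m,m\epsilon\}$.* Now $T$ is affordable. Write $L=L(T)$. Equations (4) and (5) give $L\ge2\epsilon T$ and $\kappa=Te^{-L}$.

Let $\phi$ be the polynomial of Lemma 3 with $D=\lfloor T/136\rfloor$ and $\eta=48\epsilon T/D\le K\epsilon<1$. It satisfies

$$
(x-K\epsilon)_+-Cb\le\phi(x)\le(x+K\epsilon)_++Cb.
\tag{8}
$$

Lemma 5, applied to $\phi'$, gives $|\phi^{(j)}(x)|\le(3.5D)^{j-1}$ for $j\ge1$. Lemma 4 therefore supplies an unbiased estimate $U$ of $\phi(x)$ with variance

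$$
V\le D^{-2}(1+136D/m)^D\le CT^{-2}e^{L/2}.
$$

Bernoulli's inequality gives $e^{L/2}=(1+T/m)^{T/2}\ge T^2/(2m)$. Consequently,

$$
\kappa(V+1/m)\le CT^{-1}e^{-L/2}\le Cb,\qquad \kappa^2/m\le2.
\tag{9}
$$

Let $\psi$ be the value of $\phi$ at the projection of $\hat x$ onto $[-1,1]$. Then $|\psi-\phi(x)|\le|\hat x-x|$. Define

$$
G=\max\{U,\ \psi-1/\kappa\}.
$$

Since $(y-1/\kappa)_+\le\kappa y^2/4$, we have

$$
\mathbb EG\le\phi(x)+\tfrac\kappa4\mathbb E(\psi-U)^2\le\phi(x)+Cb.
$$

Next put $A=\kappa(\phi(x)-U)$ and $B=\kappa|\hat x-x|$. Then $\kappa(\phi(x)-G)\le\min\{A,B+1\}$, and

$$
e^{\min\{A,B+1\}}\le1+A+2A^2+14(\cosh B-1).
$$

Indeed, the quadratic is positive and dominates $e^{\min\{A,2\}}$, while the last term dominates $e^{B+1}$ when $B>1$. Taking expectations and using $\mathbb EA=0$, (7) and (9) gives

$$
\mathbb Ee^{\kappa(\phi(x)-G)}\le1+C\kappa^2(V+1/m)\le e^{C\kappa b}.
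$$

Both claims now follow from (8). ∎

*Proof of Theorem 1, part 1.* We may assume $\epsilon^*<1$. Choose a feasible $\epsilon\le2\epsilon^*$ and put $h=4C_0\epsilon$.

Use two independent batches, each of size $\mathrm{Poi}(n/8)$. By Chebyshev's inequality and (6), their total size exceeds $n$ with probability at most $4/(9n)\le\epsilon$. On that event, output any element of $\mathcal F$. This adds at most $\epsilon$ to the excess risk, so it suffices to analyze the untruncated batches.

*Step 1: estimating the dual objective.* Write the true class probabilities as $\beta_ip_i$, with $\beta_i\in[1/2,2]$. Put

$$
\bar u_i=2\min\{2,p_i/\alpha_i\}\le4u_i,\qquad
H_f(\lambda)=\lambda+\sum_i\frac{\bar u_i\beta_i}2(R_i(f)-\lambda)_+.
$$

The coefficient $\bar u_i\beta_i/2$ is $\beta_ip_i/\alpha_i$ truncated at $2\beta_i\ge1$. This truncation does not change the admissible weights. Thus $\min_\lambda H_f(\lambda)=\rho(f)$.

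For $\lambda\in[0,1]$, the values $\ell(f,Z)-\lambda$ from class $i$ in one batch form a Poisson sample of rate $m_i/4$ and mean $\beta_i(R_i(f)-\lambda)/2$. These samples are independent across classes. Apply Lemma 1 to obtain $G_i$, and set

$$
\hat H_f(\lambda)=\lambda+\sum_i\bar u_iG_i.
$$

For $\lambda>1$, set $\hat H_f(\lambda)=\lambda$.

We have $d\bar u_i/h\le\kappa_i$, and $t^{-1}\log\mathbb Ee^{-tG_i}$ is nondecreasing in $t>0$. Lemma 1 and (3) therefore give, for every $\lambda\ge0$,

$$
\mathbb E\hat H_f(\lambda)\le H_f(\lambda-h)+2h,
\tag{10}
$$

$$
\mathbb E\exp\left\{\frac dh\big[H_f(\lambda+h)-2h-\hat H_f(\lambda)\big]\right\}\le1.
\tag{11}
$$

*Step 2: choosing the threshold.* Using the first batch, draw $\lambda_f$ from the density proportional to $e^{-\hat H_f/h}$ on $[0,\infty)$. We adapt the volume argument for Gibbs sampling of convex objectives (Kalai and Vempala, 2006).

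Put $g=(H_f-\rho(f))/h$, $\hat g=(\hat H_f-\rho(f))/h$ and $I=\{\lambda\ge0:g(\lambda)\le1\}$. This interval has positive finite length. Convexity gives $|\{\lambda\ge0:g(\lambda)\le s\}|\le\max\{1,s\}|I|$, and hence

$$
\int_0^\infty e^{-g(\lambda)/2}\,d\lambda\le3|I|.
$$

By (10), $\mathbb E\hat g\le3$ on $I+h$. By (11) and $d\ge1$, we have $\mathbb Ee^{-\hat g(\lambda)}\le e^{2-g(\lambda+h)}$. Repeated use of Jensen's inequality yields

$$
\begin{aligned}
\tfrac12\mathbb Eg(\lambda_f+h)
&\le\mathbb E\log\int_0^\infty e^{g(\lambda+h)/2-\hat g(\lambda)}d\lambda-\mathbb E\log\int_{I+h}e^{-\hat g(\lambda)}d\lambda\\
&\le2+\log(3|I|)-(\log|I|-3).
\end{aligned}
$$

Thus $\mathbb EH_f(\lambda_f+h)\le\rho(f)+13h$.

*Step 3: choosing the classifier.* Compute $\hat H'_f$ from the second batch, and let $\hat f$ minimize $\hat H'_f(\lambda_f+2h)$. Conditionally on the thresholds, summing (11) over $\mathcal F$ and applying Jensen's inequality gives

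$$
\mathbb E\max_f\big[\rho(f)-2h-\hat H'_f(\lambda_f+2h)\big]\le\frac hd\log|\mathcal F|\le h.
$$

For a minimizer $f^*$ of $\rho$, equation (10) and Step 2 now give

$$
\mathbb E\rho(\hat f)\le3h+\mathbb E\hat H'_{f^*}(\lambda_{f^*}+2h)\le\rho(f^*)+18h.\qquad∎
$$

## Appendix C: Lower Bound Proofs

The next lemma constructs two priors that differ by a signed measure $\nu$. They are hard to distinguish, yet almost all of their positive displacement comes from one atom that belongs to only one of them. We write $\|\nu\|$ for the total mass of $|\nu|$ and $\Delta_x$ for a unit mass at $x$.

**Lemma 2.** There is a universal $c_0>0$ with the following property. For each $\epsilon\in(0,1)$ and each class, with the index dropped, there are $\delta\in[c_0\epsilon,1/8]$ and a signed measure $\nu$ on $[-1/8,1/8]$ with $\int d\nu=0$ and $\|\nu\|\le1$. With

$$
\gamma=\nu(\{\delta\})e^{-10m\delta^2}/625,
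$$

they satisfy

$$
\delta\gamma=c_0b,\qquad \int_{\theta\ne\delta}\theta_+\,d|\nu|\le\frac{\delta\gamma}{800},
\tag{12}
$$

$$
\sum_{j\ge0}\frac{(10m)^j}{j!}\Big(\int\theta^j\,d\nu\Big)^2\le\min\{1,\kappa b\}.
\tag{13}
$$

*Proof.* Put $\tau=\min\{T,T^2/m\}$. The definition of $T$ gives $\tau\ge\max\{1,\epsilon T\}$. Set

$$
s=600+\lfloor\epsilon T/4\rfloor,\qquad D=\lceil601\tau\rceil\ge s,\qquad M=\frac{\tau}{8T}\le\frac18.
$$

Let $N$ be the least odd integer at least $600D/s$, and put $\delta=M/N$. Since $600D/s\le N\le602D/s$ and $m/T^2\le1/\tau$, we have

$$
\delta\ge cs/T\ge c\max\{\epsilon,1/T\},\qquad 10m\delta^2\le s/2.
$$

Let $c_l$ be the Lagrange coefficients for extrapolating to $\delta$ from the nodes $x_l=-\delta l/s$, where $0\le l<s$. Then

$$
\sum_l|c_l|\le\sum_l\frac{(2s)^{s-1}}{l!(s-1-l)!}\le(4e)^s.
$$

Suppose that $g$ is a polynomial of degree at most $D+N$ with $|g|\le1$ on $[-M,M]$. The Lagrange remainder formula and Lemma 5 give

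$$
\Big|g(\delta)-\sum_lc_lg(x_l)\Big|\le\frac{(2\delta)^s}{s!}\Big(\frac{7(D+N)}M\Big)^s\le\Big(\frac{14e}{300}\Big)^s\le e^{-2s}.
$$

By the Hahn–Banach and Riesz theorems, this remainder functional is represented by a signed measure $\sigma$ on $[-M,M]$ with $\|\sigma\|\le e^{-2s}$. With the polynomial $J_N$ of Appendix E, define

$$
\nu=e^{-3s}J_N(\theta/M)\Big(\Delta_\delta-\sum_lc_l\Delta_{x_l}-\sigma\Big).
$$

This measure annihilates all polynomials of degree at most $D$. By (17), $\|\nu\|\le e^{-3s}(2+(4e)^s)\le1$ and $\nu(\{\delta\})\ge e^{-3s}/2$. Hence $\gamma\ge e^{-4s}$ and $\delta\gamma\ge cb$.

The nodes $x_l$ are nonpositive, and (17) gives $|\theta J_N(\theta/M)|\le\delta$. Therefore

$$
\int_{\theta\ne\delta}\theta_+\,d|\nu|\le\delta e^{-5s}\le\delta\gamma/800.
$$

The sum in (13) is at most $\sum_{j>D}r^j\le r^\tau$, where

$$
r=\frac{10emM^2}D\le\frac{\min\{1,m/T\}}{1000}\le\frac1{500(1+T/m)}.
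$$

Considering $T\le m$ and $T>m$ separately shows that $L(T)\le\tau[1+\log(1+T/m)]$. Since also $\epsilon T\le\tau$, equation (5) gives

$$
r^\tau\le e^{-L(T)-\epsilon T}\le\min\{1,\kappa b\}.
$$

Finally, choose $c_0$ small enough and scale $\nu$ down until $\delta\gamma=c_0b$. The other properties are preserved. ∎

*Proof of Theorem 1, part 2.* Let $\epsilon=\epsilon^*/2$ and $\tilde u_i=\min\{u_i,1/2\}$. Since $\epsilon$ is infeasible, one of the two parts of the sum in (3) is at least $\epsilon/2$.

Both cases use the following device. Given weights $v_i\le1/2$ summing to one, partition the circle $\mathbb T=\mathbb R/\mathbb Z$ into half-open arcs $I_i$ of lengths $v_i$. Let $y(t)$ be the label of the arc containing $t$. Then $y(t)\ne y(t+1/2)$. Each class $i$ also has a private feature $o_i$, which every classifier in $\mathcal F$ labels correctly.

In both cases $\mathcal F=\{f_\omega:\omega\in\{-1,1\}^d\}$, and we draw $\omega$ uniformly.

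### C.1 The case $\sum_iu_i(a_i-\epsilon)_+\ge\epsilon/2$

We use Assouad's method. There is a set $A\subseteq\{i:a_i>\epsilon\}$ with

$$
\sum_A\tilde u_i\le1,\qquad S:=\sum_Au_ia_i\ge\epsilon/2.
$$

Take the whole set if its $\tilde u$-mass is at most one, and otherwise take a subset of mass in $(1/2,1]$.

Put $\delta_i=\epsilon a_i/(8S)\le1/4$ on $A$, and $\delta_i=0$ elsewhere. Since $m_ia_i\le\kappa_i$,

$$
\sum_iu_i\delta_i=\epsilon/8,\qquad \sum_im_i\delta_i^2\le d/32.
$$

By nondegeneracy, we can choose $0\le v_i\le2\tilde u_i/3$ summing to one, with equality on $A$.

A class with $v_i=0$ always emits $o_i$. Any other class emits $o_i$ with probability $1-1/[2(1-\delta_i)]$. Otherwise it draws $t$ uniformly from $I_i$ and $l$ uniformly from $\{1,\dots,d\}$. It then emits $(t,l)$ with probability $(1+\omega_l\delta_i)/2$, and $(t+1/2,l)$ with the remaining probability.

Let $f_\omega(t,l)$ equal $y(t)$ if $\omega_l=1$, and $y(t+1/2)$ otherwise. Its risk is $1/4$ on every class with $v_i>0$, and zero on the others.

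Put $w_i=v_i(1-\delta_i)/W$, where $W\in[3/4,1]$ normalizes the sum. These weights are admissible in (2). At $(t,l)$, the only labels with positive $w$-weighted density are $y(t)$ and $y(t+1/2)$. Their weighted densities are

$$
\frac{1+\omega_l\delta_{y(t)}}{4Wd}\qquad\text{and}\qquad\frac{1-\omega_l\delta_{y(t+1/2)}}{4Wd}.
$$

Thus $f_\omega$ minimizes the $w$-weighted risk, with value $1/4=\rho(f_\omega)$. Every randomized classifier therefore satisfies

$$
\mathcal E(f)\ge\frac1{4d}\sum_l\int_{\mathbb T}\big(\delta_{y(t)}+\delta_{y(t+1/2)}\big)\,\mathbb P\big(f(t,l)\ne f_\omega(t,l)\big)\,dt.
$$

Changing one sign of $\omega$ changes the law of the sample by KL divergence at most $(3/d)\sum_im_i\delta_i^2\le3/32$. By Pinsker's inequality, the total variation distance is below $1/2$. Each disagreement probability, averaged over $\omega$ and the sample, is therefore at least $1/4$. Since $v_i\ge u_i/3$ on $A$,

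$$
\mathbb E\,\mathcal E(\hat f)\ge\tfrac18\sum_iv_i\delta_i\ge\epsilon/192.
$$

### C.2 The case $\sum_iu_ib_i\ge\epsilon/2$

In this construction, a learner can lower the risk of any class in a set $A$ by accepting slightly more risk on the remaining classes. Whether the exchange is worthwhile depends on a sign that the data barely reveal. We first give the learner $\mathrm{Poi}(2n)$ examples, which makes the samples from different classes independent.

*Step 1: choosing the classes.* Let $i_1<i_2$ be the first indices at which the partial sums of $\tilde u_i$ reach $1/2$ and $1$. These two singletons and the three intervals around them partition the labels. The first four parts have $\tilde u$-mass at most $1/2$ each, and together they have mass at least one. Hence the complement of each of the five parts has mass at least one.

Some part $A$ has $S:=\sum_Au_ib_i\ge\epsilon/10$. On its complement $B$, choose weights $0<v_j\le\tilde u_j$ summing to one, and form the arcs $I_j$.

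For $i\in A$, take $(\delta_i,\nu_i,\gamma_i)$ from Lemma 2. Multiply $\nu_i$ and $\gamma_i$ by $\eta=\epsilon/(500S)\le1/50$, keeping the same notation. Put $g_i=u_i\delta_i\gamma_i$. Then

$$
g:=\sum_Ag_i=\frac{c_0\epsilon}{500}\le\min_A\delta_i,\qquad\text{and hence}\qquad\sum_Au_i\gamma_i\le1.
\tag{14}
$$

Let $\nu_i^\pm$ be the positive and negative parts of $\nu_i$, and define

$$
\mu_i^\pm=\nu_i^\pm+(1-\|\nu_i\|/2)\Delta_0.
$$

These probability measures differ by $\nu_i$, and each gives mass at least $0.99$ to zero.

*Step 2: the distributions.* Put $s_i=g_i/40$ for $i\in A$, and $s_0=1-\sum_As_i$.

A class $j\in B$ emits $(t,l)$. Here $t$ is uniform on $I_j\cup(I_j+1/2)$, and independently $l\in A\cup\{0\}$ is drawn with probabilities $s_l$.

A class $i\in A$ has a parameter $\theta_i\in[-1/8,1/8]$. With $t$ uniform on $\mathbb T$, it emits

$$
o_i,\qquad(t,i),\qquad(t,0)
$$

with respective probabilities $1/2-\theta_i$, $\delta_i$ and $1/2+\theta_i-\delta_i$.

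Let $Q_\theta$ be the likelihood ratio of the class-$i$ sample relative to $\theta_i=0$. With $\chi_i=2+2/(1-2\delta_i)\le5$, the Poisson product formula gives

$$
\mathbb E_0[Q_\theta Q_{\theta'}]=e^{2m_i\chi_i\theta\theta'},\qquad \mathbb E_0[1/Q_{\delta_i}]=e^{2m_i\chi_i\delta_i^2}.
\tag{15}
$$

Put $Q^\pm=\int Q_\theta\,d\mu_i^\pm$. Since $Q^++Q^-\ge1$, equations (13) and (15) bound the squared Hellinger distance between the two mixture laws by

$$
\mathbb E_0(Q^+-Q^-)^2\le\eta^2\min\{1,\kappa_ib_i\}.
$$

Assign the classes of $A$ successively to $d$ blocks, always choosing a block with the smallest current sum of these bounds. Each block then has sum at most $\eta^2S/\epsilon+\eta^2\le0.04$.

Let $\omega(i)$ be the sign of the block containing $i$. Given $\omega$, draw the parameters independently with $\theta_i\sim\mu_i^{\omega(i)}$. The laws of the full sample given $\omega(i)=1$ and given $\omega(i)=-1$ are then within total variation distance $0.2$.

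Call the class-$i$ sample *typical* if its posterior probability of $\theta_i=\delta_i$ under the prior $\mu_i^+$ is at least $\gamma_i$. This posterior equals $\nu_i(\{\delta_i\})Q_{\delta_i}/Q^+$. Under $\theta_i=0$, Markov's inequality and (15) show that

$$
Q^+\le25\qquad\text{and}\qquad Q_{\delta_i}\ge e^{-10m_i\delta_i^2}/25
$$

hold together with probability at least $0.92$. Given $\omega(i)=1$, the sample is therefore typical with probability at least $0.99\cdot0.92>0.9$.

*Step 3: the comparator.* Let $f_\omega(t,l)=l$ if $l\in A$ and $\omega(l)=1$. Otherwise let $f_\omega(t,l)=y(t)$. Every class in $B$ then has risk

$$
\lambda_\omega=\frac12+\sum_{i\in A:\,\omega(i)=1}\frac{g_i}{80}.
$$

A class $i\in A$ has risk $1/2+\theta_i-\delta_i\mathbf 1\{\omega(i)=1\}$. The atom at $\delta_i$ occurs only when $\omega(i)=1$, and the risk is then $1/2$. Using $\lambda_\omega\ge1/2$ in (2), followed by the inequality in (12), gives

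$$
\mathbb E\rho(f_\omega)\le\frac12+\frac g{160}+\frac g{800}=\frac12+0.6\,\frac g{80}.
\tag{16}
$$

*Step 4: an arbitrary learner.* For $i\in A$, let $z_i$ and $z_i'$ be the probabilities that $\hat f$ predicts $i$ at $(t,i)$ and $(t,0)$, respectively, averaged over uniform $t$. Put

$$
\zeta_i=\min\{1,z_i+z_i'/\delta_i\},\qquad\Gamma=\sum_A\frac{g_i\zeta_i}{80}.
$$

Each class in $B$ has $v$-weighted density at most $s_l/2$ at $(t,l)$. Also $s_0\ge s_i/\delta_i$ by (14). Therefore

$$
\sum_Bv_jR_j(\hat f)\ge\frac12+\frac12\sum_A(s_iz_i+s_0z_i')\ge\frac12+\Gamma.
$$

For $i\in A$, we have $R_i(\hat f)\ge1/2+\theta_i-\delta_iz_i-z_i'$. If $\zeta_i\le0.9$ and $\theta_i=\delta_i$, then (14) gives

$$
R_i(\hat f)\ge\frac12+\frac{\delta_i}{10}\ge\frac12+\Gamma+\frac{\delta_i}{20}.
$$

Let $E$ be the set of $i\in A$ for which $\zeta_i\le0.9$, $\omega(i)=1$ and the sample is typical. Condition on $\omega$, the sample and the learner's randomness. The parameters $\theta_i$ remain independent. By thinning, we can construct independent Bernoulli variables $\xi_i\le\mathbf 1\{\theta_i=\delta_i\}$ with means $\gamma_i$ on $E$ and zero on $A\setminus E$.

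Define

$$
w_i=\frac{u_i\xi_i}{1+\sum_{l\in A\setminus\{i\}}u_l\xi_l}\quad(i\in A),\qquad
w_j=\Big(1-\sum_Aw_i\Big)v_j\quad(j\in B).
$$

Each denominator is at least $\max\{1,\sum_Au_l\xi_l\}$, so these weights are admissible in (2). Independence, Jensen's inequality and (14) show that $w_i$ has conditional mean at least $u_i\gamma_i/2$ on $E$. The conditional mean of $\rho(\hat f)$ is thus at least $1/2+\Gamma+\sum_Eg_i/40$.

The total variation and typicality bounds of Step 2 give

$$
2\mathbb P(i\in E)\ge\mathbb P(\zeta_i\le0.9\mid\omega(i)=1)-0.1\ge\mathbb P(\zeta_i\le0.9)-0.2.
$$

It follows that

$$
\mathbb E\rho(\hat f)\ge\frac12+\sum_A\frac{g_i}{80}\big[0.9\,\mathbb P(\zeta_i>0.9)+2\mathbb P(i\in E)\big]\ge\frac12+0.7\,\frac g{80}.
$$

Subtracting (16) gives $\mathbb E\,\mathcal E(\hat f)\ge g/800=c\epsilon$.

*Step 5: fixed sample size.* A learner that uses $n$ examples can be run on $\mathrm{Poi}(2n)$ examples except with probability at most $2/n$. Its worst-case excess risk is therefore at least $c\epsilon-2/n$ whenever this number is positive. Together with (6) and Section C.1, this proves the theorem for all $n$ at least a universal $n_0$.

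For $n<n_0$, use the construction for $n_0$. By (6), it gives a universal positive lower bound, which suffices because $\epsilon^*\le1$. ∎

## Appendix D: Proofs for Explicit Rates and Algorithms

If $t\log(1+t/m)=\Lambda$, then $y=t/m$ solves $y\log(1+y)=\Lambda/m$. Considering bounded and large $y$ separately gives

$$
\frac1t=\frac{\log(1+y)}\Lambda\asymp\frac1\Lambda\log\big(1+\sqrt{\Lambda/m}\big).
$$

We use this equivalence in the first two proofs.

*Proof of Corollary 1.* Let $t_i$ solve $L_i(t_i)=\Lambda_i$, and put $r_i=\min\{1,1/t_i\}$. We may replace $S$ by $\sqrt{d/n}+\sum_ip_ir_i$. By (4), $t_i\ge\sqrt{m_i}$. Since $\Lambda_i/m_i$ increases with $i$, so does $t_i/m_i$. Thus $p_ir_i$ is nonincreasing, and $p_ir_i\le S/i$.

For the upper bound, take $\epsilon=4S/\alpha_0$, assuming that this is below one. Then $a_i\le\epsilon$ for every $i$. If $i>d$ and $t_i>1$, then

$$
\kappa_ie^{L_i(t_i/2)}\le t_i\,\frac d{4i}\sqrt{e+i/d}\le t_i/2.
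$$

Hence $1/T_i\le2r_i$ for every $i>d$. Also $\sum_{i\le d}p_i/T_i\le\sum_{i\le d}\sqrt{p_i/n}\le\sqrt{d/n}$. Therefore $\sum_iu_ib_i\le2S/\alpha_0$, and $\epsilon$ is feasible.

Conversely, let $\epsilon<1/2$ be feasible. By (6), $\sqrt{d/n}\le2\epsilon$. Since $1/T_i\le\epsilon+eb_i$, we have $\sum_ip_i/T_i\le4\epsilon$. Each class falls into one of three cases.

- If $T_i\le3\max\{1,t_i\}$, then $r_i\le3/T_i$.
- If $T_i=m_i\epsilon$, then $r_i\le m_i^{-1/2}\le\epsilon$.
- Otherwise $T_i$ is affordable and $L=L_i(T_i)\ge3\Lambda_i$. By (4) and (5),
$$p_ir_i\le\frac{u_iL}{T_i}=\frac\epsilon dLe^{-L}\le\frac\epsilon d(e+i/d)^{-3/2}.$$

Summing these bounds gives $S\le C\epsilon$. ∎

*Proof of Corollary 2.* The assumptions imply nondegeneracy. Drop the class index, put $A=\log(e/\alpha)\le\Lambda$, and let $t$ solve $L(t)=\Lambda$. Condition (3) becomes $(a-\epsilon)_++b\le\alpha\epsilon$, with $a=\min\{1,d/(\alpha n\epsilon)\}$.

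Suppose that $\epsilon=\sqrt{d/(\alpha n)}+8A/t<1$. Then $a\le\epsilon$, so feasibility follows once $\epsilon T\ge A$. There are two cases.

- If $\Lambda\ge4A$, then $\alpha k/d\ge e^{\Lambda/2}$ and $L(A/\epsilon)\le\Lambda/2$. Thus $A/\epsilon$ is affordable.
- If $\Lambda<4A$, then $t>2\Lambda$. Equation (4) forces $t^2/m\le2\Lambda$, so $\epsilon T\ge m\epsilon^2\ge A$.

Conversely, let $\epsilon<1/2$ be feasible. From $a\le2\epsilon$ we get $\epsilon\ge\sqrt{d/(2\alpha n)}$. From $\epsilon Te^{\epsilon T}\ge1/\alpha$ and $ye^y\le e^{2y-1}$ we get $T\ge T':=A/(2\epsilon)>1$.

We claim that $L(T')\le2\Lambda$. If $T=\sqrt m$ or $T=m\epsilon$, this follows from (4). If $T$ is affordable, then

$$
L(T)\le\log(\epsilon T\alpha k/d)\le\epsilon T+\Lambda,
$$

so $L(T')\le(T'/T)L(T)\le A/2+\Lambda$. This proves the claim. By (4), $T'\le2t$, and hence $\epsilon\ge A/(4t)$. ∎

*Proof of Proposition 1.* At most $k/2$ classes are observed, so all observed classes can receive weight $q_i=2$. The empirical robust risk is therefore twice the ordinary empirical risk.

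Let $f_0$ have risk $1/2$ on every class. Let $f_1$ have risk one on $2k/5$ classes and zero on the others. Their ordinary risks are $0.5$ and $0.4$, while their LCVaRs are $0.5$ and $0.8$. By Hoeffding's inequality, the empirical minimizer is $f_1$ with probability at least $1-e^{-cn}$. ∎

*Proof of Corollary 3.* Keep one classifier for each loss pattern on the first $n$ examples. Sauer's lemma leaves at most $2^d$ classifiers. Apply Theorem 1 to this set using the other $n$ examples.

Fix $f\in\mathcal F$, let $f'$ be its representative, and put $\delta_i=|R_i(f')-R_i(f)|$. The sets on which a loss function differs from that of $f$ have VC dimension at most $V$. The net bound in Appendix F gives $\mathbb E\sum_im_i\delta_i\le Cd$.

Let $\epsilon$ be feasible. If $a_i<1$, then $u_i<m_i\epsilon/d$. Hence (2) gives

$$
\rho(f')-\rho(f)\le\epsilon+\sum_iu_i(\delta_i-\epsilon)_+\le\epsilon+\sum_{i:\,a_i=1}u_i(1-\epsilon)+\frac\epsilon d\sum_im_i\delta_i.
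$$

By (3), the expectation is at most $C\epsilon$. Take the infimum over $f$ and over feasible $\epsilon$. ∎

*Proof of Proposition 2.* Take $\phi$ from Lemma 3 with degree bound $D$ and $\eta=\epsilon$. Its approximation error is at most $C\alpha\epsilon$. For $\lambda\in[0,1]$, define the convex function

$$
\Phi(\theta,\lambda)=\lambda+\frac1{\alpha k}\sum_i\phi(R_i(f_\theta)-\lambda).
$$

By (2), $\Phi(\theta,\lambda)\ge\rho(f_\theta)-C\epsilon$. Let $(\theta^*,\lambda^*)$ minimize the dual objective in (2). If $\lambda^*>1-\epsilon$, every classifier has excess risk at most $\epsilon$. Otherwise $\Phi(\theta^*,\lambda^*+\epsilon)\le\rho(f_{\theta^*})+C\epsilon$. It therefore suffices to minimize $\Phi$ to accuracy $\epsilon$.

Put $\mu=68Dk^{-1/D}$. At each step, draw two independent batches of size $\mathrm{Poi}(k\mu)$. From the first, obtain an unbiased estimate $U_i$ of $\phi'(R_i(f_\theta)-\lambda)$ by Lemma 4. From the second, form $W_i=\mu^{-1}\sum(\nabla_\theta\ell,-1)$, summing over the examples of class $i$. Then

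$$
(0,1)+\frac1{\alpha k}\sum_iU_iW_i
$$

is an unbiased subgradient of $\Phi$. Only classes observed in the second batch contribute to the sum.

Lemmas 4 and 5, together with $k^{1/D}\ge2$, give

$$
\mathbb E\|U_iW_i\|^2\le2(1+34D/\mu)^{D-1}(1+1/\mu)\le2k.
$$

The summands are independent, and their means have norm at most $\sqrt2$. The stochastic subgradient thus has second moment at most $C/\alpha^2$. By Appendix F, $C/(\alpha\epsilon)^2$ steps suffice. Each step uses $2k\mu$ examples in expectation. ∎

## Appendix E: Additional Lemmas

For odd $N$, the function $J_N(t)=\sin(N\arcsin t)/(Nt)$ is a polynomial of degree $N-1$. On $[-1,1]$, elementary bounds for the sine give

$$
|J_N(t)|\le\min\Big\{1,\frac1{N|t|}\Big\},\qquad J_N(t)\ge\frac2\pi\quad\text{for }|t|\le\frac1N.
\tag{17}
$$

Its even powers are versions of the classical Jackson kernels (DeVore and Lorentz, 1993).

**Lemma 3.** For an integer $D\ge4$ and $\eta\in(0,1]$, there is a polynomial $\phi$ of degree at most $D$ that, on $[-2,2]$, is convex, has $0\le\phi'\le1$, and satisfies

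$$
(x-\eta)_+-\frac CDe^{-D\eta/48}\le\phi(x)\le(x+\eta)_++\frac CDe^{-D\eta/48}.
$$

*Proof.* Let $s=\max\{2,\lfloor D\eta/48\rfloor\}$. Let $N$ be the largest odd integer at most $D/(2s)$, so that $N\ge D/(6s)$. Let $\zeta$ have density proportional to $J_N^{2s}$ on $[-1,1]$.

On $[-2,2]$, the function $\phi(x)=\mathbb E(x-2\zeta)_+$ is a convex polynomial of degree at most $2s(N-1)+2\le D$, with derivative in $[0,1]$. The error in either inequality is at most $\mathbb E(2|\zeta|-\eta)_+$.

By (17), the density of $\zeta$ at $t$ is at most $(N/2)(2/(N|t|))^{2s}$. Integrating over $|t|>4/N$ gives

$$
\mathbb E(2|\zeta|-\eta)_+\le(8/N-\eta)_++\frac{16}N4^{-s}.
$$

If $D\eta\ge96$, the first term vanishes and the second is at most $Ce^{-s}/D$. Otherwise both terms are at most $C/D$. Each case gives the claim. ∎

The next lemma is a form of the standard factorial-moment estimator.

**Lemma 4.** For a polynomial $\phi$ of degree at most $D$, there is a statistic $U$ of a Poisson sample of rate $\mu$ with $\mathbb EU=\phi(x)$. If $|\phi^{(j)}(x)|\le B(3.5D)^j$ for all $j\ge1$, then

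$$
\operatorname{Var}U\le B^2\big[(1+34D/\mu)^D-1\big].
$$

*Proof.* Put $F(t)=\prod_j(1+tz_j/\mu)$ and $U=\phi(d/dt)F(t)|_{t=0}$. With $v=\mu^{-1}\int z^2d\nu\le1/\mu$, the Poisson product formula gives

$$
\mathbb EF(t)=e^{tx},\qquad\mathbb EF(t)F(t')=e^{tx+t'x+tt'v}.
$$

We may differentiate under the expectations because the number of points has all exponential moments. This gives $\mathbb EU=\phi(x)$ and

$$
\operatorname{Var}U=\sum_{j=1}^D\frac{v^j}{j!}\phi^{(j)}(x)^2.
$$

Now use $D^j/j!\le e^j\binom Dj$ and $3.5^2e<34$. ∎

## Appendix F: Standard Lemmas

**Lemma 5 (Bernstein).** If $g$ is a polynomial of degree at most $D$ with $|g|\le1$ on $[-M,M]$, then $|g^{(j)}(x)|\le(7D/M)^j$ for $|x|\le M/2$ and $j\ge0$.

*Proof.* Scale to $M=1$ and assume $1\le j\le D$. The Bernstein–Walsh inequality states that $|g(\cos w)|\le e^{D|\operatorname{Im}w|}$ for complex $w$. If $z=\cos w$ and $|\operatorname{Re}z|\le3/4$, then $|\operatorname{Im}w|\le2|\operatorname{Im}z|$. Hence $|g|\le e^{j/2}$ on the circle of radius $j/(4D)$ around $x$. Cauchy's estimate gives $|g^{(j)}(x)|\le j!(4D/j)^je^{j/2}\le(7D)^j$. ∎

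We also use the following published results.

- **Distances** (Tsybakov, 2009). The squared Hellinger distance $H^2=\int(\sqrt{dP}-\sqrt{dQ})^2$ is subadditive over product measures. The total variation distance is at most $H$ and at most $\sqrt{\mathrm{KL}(P\|Q)/2}$.
- **VC bounds** (Blumer et al., 1989). A family of sets with VC dimension at most $V\le n$ has at most $(en/V)^V$ traces on $n$ points. The largest probability of a member that misses all of $n$ i.i.d. points has expectation at most $CV\log(en/V)/n$.
- **Stochastic gradients** (Nemirovski et al., 2009). Consider a convex function on a compact convex set of diameter $M$, with unbiased subgradients of second moment at most $B^2$. After $N$ projected steps with a suitable constant step size, the averaged iterate has expected suboptimality at most $CMB/\sqrt N$.
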